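# A Threshold for the Read Complexity of Error Back Flow in Dynamical Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Aussem proved that the error back flow of a recurrent network with Finite Impulse Response (FIR) synapses of order $D$ decays exponentially when a normalized sum $\rho$ of weight norms is below one. He deduced a sufficient number of back-propagations, which grows at least linearly with $D$. We ask how many stored time steps any procedure must read to estimate one normalized entry of the instantaneous gradient within $\epsilon$, the weights being fixed.

Let $H=1/(1-\rho)$. For $3/4\le\rho<1$ and small $\epsilon/H$, the worst-case randomized cost is of order exactly $DH\ln(1+H^2/(D\epsilon^2))$, which is bounded in $D$. Among networks that satisfy the weaker small-gain condition with a fixed rate, the cost at fixed precision is bounded if $\rho<1$, is of order $\ln^3D$ if $\rho=1$, and grows like a power of $D$ if $\rho>1$. Aussem's constant is therefore the exact limit for a cost independent of the delay. All lower bounds hold with two tanh units.

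Keywords - Recurrent neural networks, Truncated back-propagation, Query complexity, Lower bounds.

## 1 Introduction

When a recurrent network is trained sample by sample with back-propagation, each new error is sent back through the stored past. For Dynamical Recurrent Neural Networks (DRNN), whose synapses are FIR filters, Aussem [4] showed that this flow decays exponentially if $\rho<1$. His Corollary 2 prescribes on the order of $DH\ln(NDH/\epsilon)$ back-propagations for $N$ units. Later methods adapt the truncation [2], randomize it [7, 15], or sample paths of the unfolded network [13]. Decay itself can be certified far beyond $\rho<1$ by the small-gain theorem [17].

This leaves two questions. By how much can any method lower Aussem's count? And does his condition still mark a real boundary when better tests of decay are available? We answer both for methods that work from the stored trajectory. Under his condition, the dependence on $D$ can be removed. Once the bound on $\rho$ reaches one it cannot, however small the certified decay rate is.

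Section 2 defines the model and the cost, and Section 3 gives two tools for lower bounds. Section 4 determines the cost under Aussem's condition. Section 5 establishes the threshold and compares it with earlier work.

## 2 The DRNN Model and its Back Flow

The network starts at rest, has fixed weights, and obeys

$$\mathbf u_k=\sum_{d=0}^D\mathbf W^{d\,T}\mathbf v_{k-d}+\mathbf B^T\mathbf x_k,\qquad \mathbf v_k=g(\mathbf u_k),\qquad |g'|\le\mu .$$

The input weights $\mathbf B$ are listed separately because they do not enter the back flow. Norms are Euclidean for vectors and spectral for matrices. We assume $\mu\|\mathbf W^0\|<1$ and put $\kappa=\mu/(1-\mu\|\mathbf W^0\|)$.

Let an error $\mathbf e$ occur at time $n$, and index the past by the lag $t=n-k$. Let $\mathbf G'_t$ be the diagonal matrix of slopes and $\mathbf K_t=\mathbf G'_t(\mathbf I-\mathbf W^0\mathbf G'_t)^{-1}$, so that $\|\mathbf K_t\|\le\kappa$. The back flow of [4] is

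$$\boldsymbol\delta_0=\mathbf K_0\mathbf e,\qquad \boldsymbol\delta_t=\mathbf K_t\sum_{d=1}^D\mathbf W^d\boldsymbol\delta_{t-d},\tag{1}$$

with $\boldsymbol\delta_t=0$ outside $0\le t\le n$. Up to sign, the derivative of the instantaneous cost with respect to a weight entering unit $j$ is

$$\Gamma=\sum_t\delta_t(j)\,a_t,$$

where $a_t$ is the activity or input that this weight multiplies at lag $t$. We normalize by $\kappa\|\mathbf e\|\le1$ and $|a_t|\le1$. Define

$$\rho(\mathbf W)=\kappa\sum_{d=1}^D\|\mathbf W^d\|,\qquad r(\mathbf W)=\kappa\max_{|z|=1}\Big\|\sum_{d=1}^D\mathbf W^dz^d\Big\|\le\rho(\mathbf W).$$

The first is Aussem's rate and the second is the small-gain rate.

Expanding (1) gives a sum over paths. Let *generation* $l$, written $\boldsymbol\delta^{(l)}$, collect the paths with $l$ hops. It is supported on $l\le t\le lD$. If $r(\mathbf W)\le r<1$, Parseval's identity gives

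$$\sum_t\|\boldsymbol\delta^{(l)}_t\|^2\le r^{2l}.\tag{2}$$

Hence $\|\boldsymbol\delta_t\|\le r^{\lceil t/D\rceil}/(1-r)$ for every input, whatever $\rho(\mathbf W)$ is.

**Definition 1 -** *A procedure knows the network, $n$, $\mathbf e$ and the weight in question. A read returns $(\mathbf x_k,\mathbf u_k,\mathbf v_k)$ at one chosen time. All other computation is free. We denote by $Q(D,\rho,r,\epsilon)$ the least number of reads with which an adaptive randomized procedure finds $\Gamma$ within $\epsilon$, with probability at least $2/3$, on every normalized instance of order at most $D$ with $\rho(\mathbf W)\le\rho$ and $r(\mathbf W)\le r$.*

One back-propagation uses at most two reads, one for $\mathbf K_t$ and one for $a_t$. Lower bounds on reads therefore also bound the number of back-propagations. We write $c$ for positive absolute constants and $\asymp$ for equality up to constant factors.

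## 3 Two Tools for Lower Bounds

For a real polynomial $w(z)=\sum_{d=1}^Dw_dz^d$, let $\|w\|_1=\sum|w_d|$ and $\|w\|_\infty=\max_{|z|=1}|w(z)|$. Given *gates* $b_t\in\{0,1\}$ (closed or open, with $b_0=1$) and a *probe* $a_t\in[-1,1]$, put

$$\xi_0=1,\qquad \xi_t=b_t\sum_dw_d\,\xi_{t-d},\qquad F=\sum_{t\le n}\xi_ta_t .\tag{3}$$

The bound (2) holds for this flow with $r=\|w\|_\infty$. In the constructions below, the probe is zero wherever it is not specified.

**Lemma 1 -** *If $\|w\|_1\le\rho$ and $\|w\|_\infty\le r$, then $F$ can be found within $3\epsilon$, with probability at least $2/3$, by inspecting $Q(D,\rho,r,\epsilon)$ of the pairs $(b_t,a_t)$.*

Proof: Take two tanh units with $\mathbf W^0=0$ and $\mathbf W^d=\frac{w_d}2\begin{pmatrix}1&1\\1&1\end{pmatrix}$. Then $\rho(\mathbf W)=\|w\|_1$ and $r(\mathbf W)=\|w\|_\infty$. Feed the input $u^*(1-b_t)$ through the weights $(1,-1)$, and the input $a_t$ through the weights $(0,0)$.

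By induction the two activities are opposite, so the recurrent signal vanishes. A read thus depends only on $(b_t,a_t)$. Both slopes equal $1$ at an open gate and $1-\tanh^2u^*$ at a closed one.

Take $\mathbf e=(\frac12,\frac12)$ and differentiate with respect to the weight from the second input to the first unit. The horizon is finite, so $2\Gamma\to F$ as $u^*\to\infty$, uniformly in the gates and the probe. Fix $u^*$ with $|2\Gamma-F|\le\epsilon$. ∎

**Lemma 2 -** *Let $w$ be as in Lemma 1.*

*(i) Suppose that, for fixed gates, a set $I$ of lags has $A=\sum_I|\xi_t|\ge12\epsilon$ and $\sum_I\xi_t^2\le\epsilon^2/2$. Then $Q\ge cA^2/\epsilon^2$.*

*(ii) Fix the probe and some gates, and call the other gates hidden. Suppose that, whenever the hidden gates are closed independently with a common probability $p$, $F$ has mean $A(1-p)^m$ and variance at most $\varsigma^2$. Here $A>0$ and $m\ge1$. If $\eta=\max(72\epsilon,96\varsigma)/A\le1$, then $Q\ge cm/\eta^2$.*

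Proof: Let each pair $(b_t,a_t)$ be either fixed or determined by its own bit. Compare independent bits of mean $p\le1/2$ with independent bits of mean $(1+\eta)p$. Suppose that the two means of $F$ differ by at least $\Delta\ge12\epsilon$, and that both variances are at most $\Delta^2/250$.

By Lemma 1 and Chebyshev's inequality, $Q$ inspections identify the law with probability at least $2/3-16/250>0.6$. Each new bit contributes at most $(\eta p)^2/(p(1-p))\le2p\eta^2$ to the Kullback-Leibler divergence between the transcripts. Pinsker's inequality then gives $Q\ge1/(25p\eta^2)$.

For (i), put $a_t=\pm\operatorname{sign}\xi_t$ on $I$, with the plus sign when the bit is one. Take $p=1/2$ and $\eta=12\epsilon/A$. The means are $0$ and $12\epsilon$, and the variances are at most $\epsilon^2/2$.

For (ii), take $p=1/(2m)$. The means differ by at least $Am\eta p(1-1/m)^{m-1}\ge A\eta/6$, which serves as $\Delta$. ∎

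## 4 The Cost under Aussem's Condition

Taking $r=\rho$ imposes no condition other than Aussem's.

**Theorem 1 -** *There is an absolute constant $c_0>0$ with the following property. Let $D\ge1$, $3/4\le\rho<1$, $H=1/(1-\rho)$ and $0<\epsilon\le c_0H$. Then*

$$Q(D,\rho,\rho,\epsilon)\asymp DH\ln\Big(1+\frac{H^2}{D\epsilon^2}\Big).\tag{4}$$

*For deterministic procedures the optimal number of reads is $\asymp DH\ln(H/\epsilon)$. All implied constants are absolute.*

Proof: Put $\lambda=H^2/(D\epsilon^2)$ and $\ln^+\lambda=\max(0,\ln\lambda)$.

*Upper bounds.* Start a walk at lag $t_0=0$ with $\boldsymbol\zeta_0=\boldsymbol\delta_0$. At each step choose the delay $d$ with probability $p_d=\kappa\|\mathbf W^d\|$, and stop with the remaining probability. When $d$ is chosen, set

$$t_l=t_{l-1}+d,\qquad \boldsymbol\zeta_l=\mathbf K_{t_l}\mathbf W^d\boldsymbol\zeta_{l-1}/p_d,\tag{5}$$

with $\mathbf K_t=0$ for $t>n$. Then $\|\boldsymbol\zeta_l\|\le1$. The expectation of $\boldsymbol\zeta_l$, restricted to the event that hop $l$ occurs and lands at $t$, is $\boldsymbol\delta^{(l)}_t$.

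Compute the contribution of the lags $t<mD$ exactly, using at most $2mD$ reads. The remainder of $\Gamma$ is the mean of

$$X=\sum_{l:\,t_l\ge mD}\zeta_l(j)\,a_{t_l}.$$

Let $Y$ be the number of terms, so that $|X|\le Y$. Every term has $l\ge m$, which gives $\Pr(Y\ge i)\le\rho^{m+i-1}$. Therefore $\mathbb EY\le H\rho^m$ and $\mathbb EY^2\le2H^2\rho^m$.

The average of $\lceil20H^2\rho^m/\epsilon^2\rceil$ independent copies of $X$ is within $\epsilon$ of its mean with probability at least $0.9$. Each copy needs at most $2Y$ new reads, so the expected number of new reads is at most

$$40H^3\rho^{2m}/\epsilon^2+2H.$$

Aborting at ten times this number adds at most $0.1$ to the failure probability. For $m=\lceil\frac H2\ln^+\lambda\rceil$ the displayed quantity is at most $42DH\min(1,\lambda)$, and the upper bound in (4) follows. For a deterministic procedure, take $m=\lceil H\ln(H/\epsilon)\rceil$ and drop the remainder, which is at most $H\rho^m\le\epsilon$.

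*The hard network.* Put $h=\lceil H\rceil$ and $\beta=1-2/H\ge e^{-4/H}$. For $D\ge5$, let $S$ be the set of integers in $(D/4,D/2)$. It has $\nu\ge D/8$ elements. Take

$$w(z)=\beta z^D+\frac1{H\nu}\sum_{i\in S}z^i,\qquad\|w\|_1=\rho .$$

For $i\in S$, call the lags $lD+i$, $l\ge0$, a *chain*. Given $m\ge1$, set the gates and probe as follows.

- The gates at the lags $lD$ with $l<h$ are open.
- On each chain, the gates with $h\le l<h+m$ are hidden and the others are open.
- All remaining gates are closed.
- On each chain, $a_t=1$ for $h+m\le l<2h+m$.

A sum of two elements of $S$ lies in $(D/2,D)$. A surviving path therefore enters a chain at one of $h$ places and never leaves it. It follows that $F$ equals $A$ times the fraction of chains whose hidden gates are all open, where

$$A=\frac hH\sum_{l=h+m}^{2h+m-1}\beta^l\ \ge\ e^{-10}He^{-4m/H}.\tag{6}$$

For $D\le4$, use $w=\beta z^D$ and the single chain of lags $lD$. Then $\nu=1\ge D/8$, and the same lower bound on $A$ holds.

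*Randomized lower bound.* Take $m=\lceil H+\frac H{16}\ln^+\lambda\rceil$. By (6), $A\ge e^{-15}H\max(1,\lambda)^{-1/4}$. For small $c_0$ this implies

$$A/\epsilon\ge e^{-15}\sqrt{H/\epsilon}\ge72,\qquad A^2/\epsilon^2\ge cD\min(1,\lambda).$$

If $\nu\ge48^2$, Lemma 2(ii) applies with $\varsigma=A/(2\sqrt\nu)$, because the chains are independent. It gives $Q\ge cm\min(\nu,A^2/\epsilon^2)$.

If $\nu<48^2$, give all chains the same $m$ bits. Estimating $F$ then computes their conjunction, which takes at least $m/3$ inspections. In both cases

$$Q\ge cDH(1+\ln^+\lambda)\min(1,\lambda)\ge cDH\ln(1+\lambda).$$

*Deterministic lower bound.* Take $m=\lceil\frac H8\ln(H/\epsilon)\rceil$, so that $A\ge e^{-11}\sqrt{H\epsilon}>12\epsilon$. Report every hidden gate as open. After fewer than $m\nu/2$ reads, at least half of the chains contain an unread hidden gate. Closing these gates changes $F$ by at least $A/2>6\epsilon$, so the answer is wrong in one of the two cases. ∎

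In particular, $O(H^3/\epsilon^2)$ reads suffice for any size and any delay, and randomization is necessary for this. The theorem also holds with the $1$, $\infty$ and Frobenius norms used in [4], with $\mathbf e$ measured in the corresponding vector norm. The upper bounds are unchanged, and all these norms agree on the matrices of Lemma 1.

## 5 The Threshold at $\rho=1$

One might expect the smaller rate $r$ to replace $\rho$ in Theorem 1. The next result shows that it cannot.

**Theorem 2 -** *Fix $0<r<1$, $\rho$ and $\epsilon>0$, and write $Q=Q(D,\rho,r,\epsilon)$.*

*(a) If $3/4\le\rho<1$ and $\epsilon\le c_0H$, then $Q\asymp H^3/\epsilon^2$ for all large $D$, with absolute constants.*

*(b) If $\rho=1$, then $Q\asymp(\ln D)^3/\epsilon^2$ for all large $D$, with constants depending on $r$.*

*(c) If $\rho>1$, put $\gamma=\min\{1,\ \ln\rho/\ln(1/r)\}$. Then*

$$\frac\gamma{16}\le\liminf_{D\to\infty}\frac{\ln Q}{\ln D}\le\limsup_{D\to\infty}\frac{\ln Q}{\ln D}\le\gamma .\tag{7}$$

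*For fixed $\rho$, the ratio of the lower limit to $\gamma$ tends to one as $r\to0$.*

*The lower bounds use two tanh units and $O(\ln D)$ nonzero weights.*

The proof needs a filter whose frequency response is small although its paths hardly cancel for many generations.

**Lemma 3 -** *Fix $R\ge2$ and $0<\theta\le1$, and put $\tau=\ln(30R\ln R)$. For large $M$ there are an integer $\sigma\sim\ln M/(2\theta\tau)$ and a real polynomial $f$, of degree at most $M$ and with $O(\ln M)$ terms, such that*

$$\|f\|_1\le1,\qquad\|f\|_\infty\le1-\theta+\theta/R,\qquad\|f^l\|_1\ge\tfrac12\quad(l\le\sigma).$$

Proof: Let $L=\lceil17R^2\ln M\rceil$. Choose signs $s_1,\dots,s_L$ and delays $d_1,\dots,d_L\in\{1,\dots,M\}$, all independent and uniform. Put

$$f_0=\frac1L\sum_js_jz^{d_j},\qquad f=1-\theta+\theta f_0 .$$

Hoeffding's inequality gives $\Pr(|f_0(z)|>1/(2R))\le4e^{-L/(16R^2)}$ at each point of the unit circle. Also $|f_0'|\le M$ there. A union bound over $\lceil2\pi RM\rceil$ equally spaced points shows that $\|f_0\|_\infty\le1/R$ with probability tending to one.

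Let $m_0=\lfloor\ln M/(2\tau)\rfloor$ and $\sigma=\lfloor(m_0-m_0^{2/3})/\theta\rfloor$. Expand

$$f^\sigma=\sum_{\mathbf m\in\mathbb N^L}\pm P(\mathbf m)\,z^{\mathbf m\cdot\mathbf d}.$$

Here $P$ is a fixed probability distribution under which the coordinate sum $|\mathbf m|$ is binomial with parameters $\sigma$ and $\theta$. By Chebyshev's inequality, $\mathcal B=\{|\mathbf m|\le m_0\}$ has $P(\mathcal B)\to1$.

We have $L/m_0\to34R^2\tau$, and $\tau\le5.4\ln R$ for $R\ge2$. So for large $M$,

$$|\mathcal B|\le\big(e(1+L/m_0)\big)^{m_0}\le(93R^2\tau)^{m_0}\le(0.81e^{2\tau})^{m_0}=o(M).$$

Two distinct multi-indices have the same exponent $\mathbf m\cdot\mathbf d$ with probability at most $1/M$. The expected $P$-mass of the members of $\mathcal B$ that share their exponent with another member is thus at most $|\mathcal B|/M=o(1)$. The remaining members can be cancelled only by terms outside $\mathcal B$, whose total mass is $o(1)$. Hence $\|f^\sigma\|_1\to1$ in probability.

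Finally, $\|f\|_1\le1$ implies $\|f^l\|_1\ge\|f^\sigma\|_1$ for $l\le\sigma$. ∎

Proof of Theorem 2:

*Upper bounds.* Theorem 1 covers (a). Let $\rho\ge1$. By (2) and the Cauchy-Schwarz inequality, the generations beyond $s$ contribute at most $\sum_{l>s}r^l\sqrt{lD}$ to $\Gamma$. This is at most $\epsilon/2$ for some

$$s=\big(\tfrac12+o(1)\big)\ln D/\ln(1/r).\tag{8}$$

Run the walk (5) for at most $s$ hops with $p_d=\kappa\|\mathbf W^d\|/\rho$. Now $\|\boldsymbol\zeta_l\|\le\rho^l$. The sum $\sum_l\zeta_l(j)a_{t_l}$ is unbiased for the retained generations, and is at most $(s+1)\rho^s$ in absolute value. We may either average copies of it or compute those generations exactly. This gives

$$Q=O\big(\min\{s^3\rho^{2s}/\epsilon^2,\ sD\}\big),\tag{9}$$

which proves the upper bounds in (b) and (c).

*The hard filter.* Apply Lemma 3 with $M=\lfloor D/\ln^2D\rfloor$, and set

$$w=\rho z^\Lambda f,\qquad\Lambda=\sigma M+1.$$

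Its degree is at most $D$ for large $D$. Generation $l\le\sigma$ lies in $I_l=[l\Lambda,\,l\Lambda+lM]$, and no other generation meets that interval.

*Lower bounds in (a) and (b).* Take $\theta=1$ and $R\ge\max(2,1/r)$, so that $\|w\|_\infty\le1/R\le r$. Let $m=\lceil H\rceil$ in (a) and $m=\lfloor\sigma/3\rfloor$ in (b). In both cases $3m\le\sigma$ for large $D$.

Hide the gates of $I_l$ for $m<l\le2m$, and open all others. For $t\in I_l$ with $2m<l\le3m$, let $a_t$ be the sign of the coefficient of $z^t$ in $w^l$. Every path to a probed lag crosses exactly $m$ hidden gates. So $\mathbb EF=A(1-p)^m$, with

$$A=\sum_{l=2m+1}^{3m}\|w^l\|_1\ge m\rho^{3m}/2\ge cm .$$

Switching the hidden gate at $t$ changes $F$ by at most $m|y_t|$, where $y_t=\sum_dw_d\xi_{t-d}$. Indeed $\|w\|_1\le1$, so each of the $m$ probed generations changes by at most $|y_t|$ in $\ell_1$ norm. As in (2), $\sum_{t\in I_l}y_t^2\le R^{-2l}$ for every setting of the gates. The Efron-Stein inequality yields

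$$\operatorname{Var}F\le m^2\sum_{l>m}R^{-2l}\le m^2R^{-2m}.$$

This is at most $\epsilon^2/4$, by choosing $R$ large in (a) and for large $D$ in (b). Also $72\epsilon\le A$, for small $c_0$ in (a) and for large $D$ in (b). Lemma 2(ii) gives $Q\ge cm^3/\epsilon^2$.

*Lower bound in (c).* Take $R=\max(2,\rho/r)$ and $\theta=\min(1,2-2r/\rho)$. Then $1-\theta+\theta/R=r/\rho$, so $\|w\|_\infty\le r$. With all gates open,

$$\sum_{I_\sigma}|\xi_t|\ge\rho^\sigma/2,\qquad\sum_{I_\sigma}\xi_t^2\le r^{2\sigma}.$$

Lemma 2(i) gives $Q\ge c\rho^{2\sigma}/\epsilon^2=D^{\ln\rho/(\theta\tau)-o(1)}$.

If $\rho/r\ge2$, then $\theta\tau\le5.4\ln(\rho/r)$. Otherwise $\tau<4$ and $\theta\le2\ln(\rho/r)$. Either way,

$$\theta\tau\le8\ln(\rho/r)\le16(\ln\rho)/\gamma,$$

which proves (7). As $r\to0$ we have $\theta\tau\sim\ln(1/r)$, which proves the claim about the ratio. ∎

In (c), the difficulty comes from adding up many small errors. The next theorem treats $r$ near one. It also shows that there a single back-propagated error can be hard to find.

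**Theorem 3 -** *(a) For fixed $\rho>1$ and $\epsilon>0$, the lower limit in (7) tends to one as $r\to1$.*

*(b) For each integer $k\ge2$ there are $\epsilon_k,c_k>0$ with the following property. For all large $D$, some network of order at most $D$, with two tanh units and $O(\ln D)$ nonzero weights, satisfies*

$$\rho(\mathbf W)\le1+O(1/\ln D),\qquad r(\mathbf W)\le1-c_k/\ln^2D,$$

*and finding one specified number $\delta_t(1)$ within $\epsilon_k$ takes at least $c_k(D/\ln^2D)^{1-1/k}$ reads in the worst case over its inputs.*

With the same bound on $r(\mathbf W)$ but with $\rho(\mathbf W)\le1$, the argument for (9) applies with $s=O(\ln^3D)$ and uses only $O(\ln^9D)$ reads.

Proof: We embed a hypercube in the time axis and let the back flow rotate slowly on it.

*The embedding.* Let $\nu$ be the largest integer such that $\Lambda=(\nu+1)2^{\nu+2}\le D/2$. Thus $2^\nu\asymp D/\ln D$. For $0\le j<\nu$ put $d_j=2^{\nu+1}+2^j$, and for $x\in\{0,1\}^\nu$ put $\phi(x)=\sum_jx_jd_j$. Given an integer $q$, let $\alpha=\pi/(4q)$ and

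$$w(z)=\omega z^\Lambda\Big(1+\alpha\sum_j(z^{d_j}-z^{-d_j})\Big),\qquad\omega=\frac r{\sqrt{1+4\nu^2\alpha^2}} .$$

The sum is purely imaginary on the unit circle, so $\|w\|_\infty\le r$. Also $\|w\|_1\le1+2\nu\alpha$.

Close every gate outside the lags $l\Lambda+\phi(x)$, and call $l$ the layer. Since $|\phi(x')-\phi(x)|+d_j<\Lambda$, a hop between such lags advances by exactly one layer and has $\phi(x')-\phi(x)\in\{0,\pm d_j\}$.

Now $\phi(x)$ is $2^{\nu+1}$ times the number of ones in $x$, plus the binary value of $x$. So $\phi$ is injective. Moreover, $\phi(x')-\phi(x)=d_j$ forces the value to increase by $2^j$ and the number of ones to increase by one. Adding $2^j$ with a carry cannot increase the number of ones. Hence the hop only changes bit $j$ from $0$ to $1$. The case $-d_j$ is symmetric.

Let $\psi_l(x)=\xi_{l\Lambda+\phi(x)}$, so that $\psi_0$ is the basis vector at $x=0$. We have shown that

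$$\psi_l=\omega\,\mathbf P_l(\mathbf I+\alpha\mathbf J)\psi_{l-1}.\tag{10}$$

Here $\mathbf P_l$ is the diagonal matrix of the gates of layer $l$, and $\mathbf J$ is the sum over $j$ of $\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ acting on bit $j$.

*The rotation.* Put $\mathbf V=(\mathbf I+\alpha\mathbf J)^q$ and $\mathbf U=e^{\pi\mathbf J/4}$. Then $\mathbf U=\mathsf H\mathsf Z$, where $\mathsf H$ is the orthogonal Hadamard matrix of size $2^\nu$ and $\mathsf Z=\operatorname{diag}((-1)^{|x|})$.

The matrix $\mathbf J$ has an orthonormal eigenbasis with eigenvalues $i\chi$, where $\chi$ runs over the sums of $\nu$ signs. The vector $\psi_0$ has equal weight on these $2^\nu$ eigenvectors. Since $|1+iy-e^{iy}|\le y^2/2$ for real $y$, the corresponding eigenvalue of $\mathbf U^{-1}\mathbf V-\mathbf I$ has modulus at most

$$e^{q\alpha^2\chi^2/2}-1\le e^{\chi^2/(3q)}-1.\tag{11}$$

*Part (a).* Take $q=T\nu$, with an integer $T\ge2$ such that $1+\pi/(2T)\le\rho$, and open all layers. A sum $\chi$ of $\nu$ random signs satisfies $\mathbb Ee^{y\chi^2/(2\nu)}\le(1-y)^{-1/2}$ for $0\le y<1$. With $y=2/(3T)$, (11) gives $\langle\mathbf U\psi_0,\mathbf V\psi_0\rangle\ge3/4$. All entries of $\mathbf U\psi_0$ equal $2^{-\nu/2}$, so

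$$\|\psi_q\|_1\ge\tfrac34\,\omega^q2^{\nu/2},\qquad\|\psi_q\|_2\le r^q .$$

Moreover $\omega^{2q}\ge r^{2T\nu}e^{-\pi^2\nu/(4T)}$. By Lemma 2(i), the lower limit in (7) is at least

$$1-\frac{2T\ln(1/r)+\pi^2/(4T)}{\ln2}$$

whenever this number is positive. Let $r\to1$ and then $T\to\infty$.

*Part (b).* We use the following result of Bansal and Sinha [6, Corollary 1.4] on the Forrelation problem of [1]. For diagonal sign matrices $\mathbf S_1,\dots,\mathbf S_k$ of size $2^\nu$, let

$$\Phi=\langle\psi_0,\mathsf H\mathbf S_k\mathsf H\cdots\mathbf S_1\mathsf H\psi_0\rangle .$$

For fixed $k\ge2$, distinguishing $\Phi\ge2^{-5k}$ from $|\Phi|\le2^{-5k-1}$ with error at most $1/3$ takes $\Omega((2^\nu/\nu)^{1-1/k})$ randomized queries to the signs.

Take $q=T\nu^2$ and $r=1-1/q$, where the integer $T\ge10$ depends only on $k$. The stated bounds on $\rho(\mathbf W)$ and $r(\mathbf W)$ hold. Also $\omega^q\ge1/4$, and (11) gives $\|\mathbf V-\mathbf U\|\le1/T$.

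Gates cannot be negative, so write $\mathsf Z\mathbf S_i=\boldsymbol\Pi_i^+-\boldsymbol\Pi_i^-$ with complementary diagonal projections. For each $\mathbf s\in\{+,-\}^k$, use $\boldsymbol\Pi_i^{s_i}$ as the gates of layer $iq$ and open all other layers. Let $F_{\mathbf s}$ be the value of $\xi_t$ at $t=(k+1)q\Lambda$. By (10),

$$\omega^{-(k+1)q}\sum_{\mathbf s}s_1\cdots s_kF_{\mathbf s}=\langle\psi_0,\mathbf V\mathsf Z\mathbf S_k\mathbf V\cdots\mathsf Z\mathbf S_1\mathbf V\psi_0\rangle .$$

Replacing each $\mathbf V$ by $\mathbf U=\mathsf H\mathsf Z$ turns the right side into $\Phi$, and changes it by at most $(1+1/T)^{k+1}-1$. Estimates of all the $F_{\mathbf s}$ within $3\epsilon_k$ therefore give $\Phi$ within

$$3\epsilon_k2^k4^{k+1}+(1+1/T)^{k+1}-1.$$

This is less than $2^{-5k-2}$ for suitable $T$ and $\epsilon_k$.

In the network of Lemma 1, medians of $O(k)$ runs of a procedure for $\delta_t(1)$ supply all these estimates, with total failure probability at most $1/3$. Each read is answered by querying at most one sign. The bound of [6] and $2^\nu/\nu\asymp D/\ln^2D$ complete the proof. ∎

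- **Related results** - The walk (5) is the von Neumann-Ulam method [9], and path sampling was brought to automatic differentiation in [13]. Combining an exact phase with random walks is familiar from PageRank estimation [10]. The scale $H^3/\epsilon^2$ is known from discounted decision processes [5]. Theorem 1 adds matching bounds at every filter order, with all weights known to the procedure.

  For general sparse matrices, local computation is easy under symmetric diagonal dominance and good conditioning [3], and can be hard under a spectral norm bound alone [11]. Cifuentes et al. [8] record that entries of matrix powers are classically tractable at $1$-norm at most $1$ and BQP-complete at $1$-norm at most $2$. Those hardness results choose the matrix freely, so they do not cover (3), where one known convolution acts at every time and only nonnegative gates and the probe vary.

  That a small frequency response need not control the $\ell_1$ norm of an inverse is the invisible spectrum phenomenon [12]. The sup-norm estimate in Lemma 3 is the Salem-Zygmund argument [14]. Theorem 3 borrows the ideas of a clock and of confinement by repeated projection from quantum computation, and its part (b) rests on [6].

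- **Number of delays** - The sparsity in Theorem 2(c) is optimal in order. With $m$ distinct delays, the first $s$ generations reach at most $\binom{s+m}m$ lags, because delays add commutatively. For fixed $r$ and $\epsilon$, (8) shows that this is $D^{o(1)}$ when $m=o(\ln D)$. Polynomial cost thus requires on the order of $\ln D$ delays, whatever the number of units.

- **Numerical applications** - Let $\rho=0.9$ and $\epsilon=1$, a tenth of the largest possible gradient. The sampler uses $2000$ walks and at most $40000$ reads on average, for any $D$. Plain truncation reaches this precision with $22D$ back-propagations. The gain therefore concerns long delays and moderate precision.

- **Scope** - The bounds concern one gradient entry for one error, computed from stored states. They do not restrict methods that carry sensitivities forward in time, or that share one backward pass among many errors [16].

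## 6 Conclusion

In the range of Theorem 1, Aussem's count of back-propagations can be lowered to the order given in (4), and no further. Within the small-gain class, a worst-case cost independent of the delay is possible exactly when $\rho<1$. Above that threshold, the exponent of $D$ is determined within a factor of $16$, and asymptotically as $r$ tends to $0$ or to $1$. Its exact value at intermediate $r$ remains open.
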